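# Exact Dai–Liao conjugacy in a three-term projection method for monotone equations: false convergence and one exceptional parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-term projection method of Sabi'u and Shah is derived from the Dai–Liao conjugacy condition, but a safeguard in its denominator can override that condition. We ask for which Dai–Liao parameters $t$ the safeguard can be dropped. We consider all rules that give $t$ as a real-analytic function of the two rotation and scale invariants of the secant pair $(s,y)$. For every such rule except $t=s^Ty/\|s\|^2$, there is a $3\times3$ symmetric positive definite linear system on which the unsafeguarded method converges to a non-solution from an open set of starting points, although no denominator vanishes. With the exceptional rule and randomized initial trial steps, the method converges almost surely from every starting point. Here $F$ must be monotone and have a zero, and its Jacobian must be locally Lipschitz, with the symmetric part of $F'(x)^2$ definite everywhere. For the two parameters of Sabi'u and Shah, we also show that a safeguard $\xi_0\|s\|^p\|F\|^2$ ensures convergence on all solvable Lipschitz monotone equations if and only if $p<1$.

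**Mathematics Subject Classification.** 65H10, 90C30, 65K05.

**Keywords.** Monotone equations, three-term conjugate gradient method, conjugacy condition, hyperplane projection, false convergence.

## 1. Introduction

We are concerned with the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. A common approach for large $n$ combines a conjugate gradient (CG) direction with the hyperplane projection of Solodov and Svaiter [17]; see [12, 14].

Write $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$. Two properties are often asked of a direction $d_k$. The first is the descent identity

$$F_k^Td_k=-\|F_k\|^2. \tag{1.2}$$

The three-term directions of Narushima, Yabe and Ford [13] satisfy it for every value of the CG parameter. The second is the conjugacy condition of Dai and Liao [7],

$$d_k^Ty_{k-1}=-t_kF_k^Ts_{k-1}. \tag{1.3}$$

Andrei [1] posed the choice of $t_k$ as an open problem. Omitting indices, Babaie-Kafaki and Ghanbari [3] proposed

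$$t^1=\frac{\|y\|}{\|s\|},\qquad t^2=\frac{s^Ty}{\|s\|^2}+\frac{\|y\|}{\|s\|}. \tag{1.4}$$

Other choices are the constants, $2\|y\|^2/s^Ty$ [9], $\|y\|^2/s^Ty$ [6], and the Barzilai–Borwein quotient

$$t^{B}=\frac{s^Ty}{\|s\|^2}, \tag{1.5}$$

discussed in [2, 4]. For minimization, the computational evidence reviewed in [4] favours (1.4) over (1.5).

Sabi'u and Shah [16] insert the direction of [13] into (1.3) and solve for the CG parameter. To avoid division by zero, they then bound the denominator from below, as in Kobayashi, Narushima and Yabe [11]. Their convergence proof uses this bound, but (1.3) is generally lost whenever the bound is active. This suggests a question: *for which choices of $t_k$ can one keep the exact formula?*

We answer it for the direction used in the algorithm of [16] and for all real-analytic rules, in the sense of Section 2.

- Every rule other than $t^B$ fails. On a suitable $3\times3$ symmetric positive definite system, the iterates converge to a non-solution from an open set of starting points, while (1.2) and (1.3) hold at every step. The failure persists under small smooth perturbations of $F$ (Theorem 3.5).
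- With $t^B$ and a randomized initial trial step, the method converges almost surely. This holds for monotone maps with a zero and a locally Lipschitz Jacobian such that $u^TF'(x)^2u\ne0$ for all $x$ and all $u\neq0$ (Theorem 3.4). Thus $t^B$ is the only analytic rule for which the randomized method converges on this class (Corollary 3.6).
- For $t^1$ and $t^2$, the constant in the safeguard may be replaced by a function $\omega(\|s\|)$ with $\omega(\ell)/\ell\to\infty$ as $\ell\to0$, but not by one with $\omega(\ell)=O(\ell)$ (Theorem 4.2).

Convergence proofs for such projection methods usually arrange for bounded directions, by a safeguard or by a shift of $y$; see [12, 16] and the recent paper [10]. The counterexamples for CG methods of Powell [15] and Diao [8] concern the minimization of nonconvex functions. We know of no earlier example in which a CG projection method converges to a non-solution of a positive definite linear system. The closest mechanism is the false convergence of line search Newton methods studied by Byrd, Marazzi and Nocedal [5], in which directions blow up near singular points of the Jacobian. In our examples the Jacobian can be constant and nonsingular.

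Section 2 states the algorithm. Section 3 classifies the parameters. Section 4 gives test problems and the threshold for the safeguard, and Section 5 concludes.

## 2. Three-term algorithm with exact conjugacy

Let $P_k=I-F_kF_k^T/\|F_k\|^2$. With the choice $p_k=F_k$ made in [16], the direction of [13] is

$$d_0=-F_0,\qquad d_k=-F_k+\beta_kP_kd_{k-1}\quad(k\ge1). \tag{2.1}$$

It satisfies (1.2). Condition (1.3) is equivalent to $\beta_kD_k=N_k$, where

$$N_k=F_k^T(y_{k-1}-t_ks_{k-1}),\qquad D_k=y_{k-1}^TP_kd_{k-1}. \tag{2.2}$$

The quotient $N_k/D_k$ is formula (2.5) of [16]. The safeguard (2.9) of [16] replaces $D_k$ by $\max\{D_k,\xi_0\|F_{k-1}\|^2\}$, where $\xi_0\in(0,1)$.

Up to orthogonal maps and a common scaling, a pair $(s,y)$ with $s\neq0$ is determined by its *invariants*

$$a=\frac{s^Ty}{\|s\|^2},\qquad b=\frac{\|y-as\|}{\|s\|}.$$

An *analytic rule* is a choice $t_k=T(a,b)$, evaluated at $(s_{k-1},y_{k-1})$, with $T$ real-analytic on $(0,\infty)^2$. On the boundary we use the continuous extension where it exists, and any value elsewhere. All the rules of Section 1 are analytic:

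$$t^B=a,\qquad t^1=\sqrt{a^2+b^2},\qquad t^2=a+\sqrt{a^2+b^2},\qquad \frac{\|y\|^2}{s^Ty}=\frac{a^2+b^2}{a}.$$

**Algorithm 2.1** (Exact three-term CG).

**Step 0.** Choose $x_0$, a rule $T$, and constants $\gamma\in(0,1)$ and $\tau,\delta>0$. Set $k=0$.

**Step 1.** If $F_k=0$, stop.

**Step 2.** Compute $d_k$ from (2.1), with $\beta_k=N_k/D_k$ if $D_k\ne0$ and $\beta_k=0$ otherwise.

**Step 3.** Choose a trial step $\tau_k\in[\gamma\tau,\tau]$. Let $\alpha_k$ be the largest $\alpha\in\{\tau_k\gamma^j:j\ge0\}$ such that

$$-F(x_k+\alpha d_k)^Td_k\ge\delta\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{2.3}$$

**Step 4.** Put $w_k=x_k+\alpha_kd_k$. If $F(w_k)=0$, stop. Otherwise set

$$x_{k+1}=x_k-\lambda_kF(w_k),\qquad \lambda_k=\frac{F(w_k)^T(x_k-w_k)}{\|F(w_k)\|^2}.$$

**Step 5.** Increase $k$ by one and return to Step 1.

The *fixed* version takes $\tau_k=\tau$, as in [16]. In the *randomized* version the numbers $\log\tau_k$ are independent and uniform on $[\log(\gamma\tau),\log\tau]$. A run *succeeds* if it stops or converges to a zero of $F$.

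By monotonicity and (1.2), $-F(w_k)^Td_k\le\|F_k\|^2$. Hence

$$0<\lambda_k\le\frac{\alpha_k\|F_k\|^2}{\|F(w_k)\|^2},\qquad \|s_k\|\ge\delta\alpha_k^2\|d_k\|^2. \tag{2.4}$$

Put $f_k=\|F_k\|$ and $g_k=F_k/f_k$. When $d_k\ne-F_k$, we write

$$d_k=f_k(-g_k+q_k/z_k),\qquad \|q_k\|=1,\quad q_k^Tg_k=0,\quad z_k\neq0. \tag{2.5}$$

The pair $(q_k,z_k)$ is determined up to a common sign, and a small $|z_k|$ means a long direction. Since $P_{k+1}F_{k+1}=0$,

$$P_{k+1}d_k=P_{k+1}(y_k+f_kq_k/z_k). \tag{2.6}$$

If $q_{k+1}$ is a unit vector along this nonzero vector and $q_{k+1}^Ty_k\neq0$, then

$$d_{k+1}=-F_{k+1}+\frac{N_{k+1}}{q_{k+1}^Ty_k}\,q_{k+1}. \tag{2.7}$$

For differentiable $F$ we also put

$$J_k=F'(x_k),\qquad h_k=q_k^TJ_kg_k,\qquad \chi_k=q_k^TJ_k^2g_k.$$

**Remark.** The following picture guides the proofs. When $d_k$ is long, the projection step has length $O(z_k^2)$ and is nearly parallel to $-F_k$, whereas $d_k$ is nearly orthogonal to $F_k$. Formula (2.7) then gives $z_{k+1}\approx-h_k/(T-a)$. If $h_k$ is drifting to zero, the steps shrink like $h_k^2$, and $h_k$ never gets there. The rule $T=a$ escapes because it cancels the leading term of $N_{k+1}$.

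## 3. Convergence analysis

The first lemma is the standard argument for projection methods [16, 17].

**Lemma 3.1.** *Let $F$ be continuous and monotone, with a zero. Consider an infinite run of Algorithm 2.1 with any directions satisfying (1.2). Then $\|x_k-x^*\|$ is nonincreasing for every zero $x^*$, $\|s_k\|\to0$ and $\alpha_k\|d_k\|\to0$. If the run does not succeed, then $\inf_k f_k>0$ and $\|d_k\|\to\infty$.*

*Proof.* Step 4 projects $x_k$ onto the half-space $\{x:F(w_k)^T(x-w_k)\le0\}$, which contains every zero $x^*$. Hence

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|s_k\|^2.$$

With (2.4), this gives the first assertions. If some accumulation point is a zero, the whole sequence converges to it. Otherwise $\inf f_k>0$, and $\|d_k\|\ge f_k$ gives $\alpha_k\to0$. So $\alpha_k/\gamma$ violates (2.3) for large $k$. Suppose that $(x_k,d_k)\to(\hat x,\hat d)$ along a subsequence. The violated inequality then gives $\|F(\hat x)\|^2=-F(\hat x)^T\hat d\le0$, a contradiction. □

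The next lemma describes a region from which the method cannot escape. Let $e_3=(0,0,1)^T$.

**Lemma 3.2.** *Let $a_1,a_2,M>0$ and $A_\mu=\operatorname{diag}(a_1,a_2,\mu)$. Let $\bar g\perp e_3$ be a unit vector that is not an eigenvector of $A_0$. Let $(\bar a,\bar b)$ be the invariants of $(\bar g,A_0\bar g)$, and suppose that $T$ is an analytic rule with $\bar\nu=T(\bar a,\bar b)-\bar a\ne0$. Take $r>0$ sufficiently small, then $\mu>0$ sufficiently small, then $\rho>0$ sufficiently small.*

*Suppose that $F'$ is $\Lambda$-Lipschitz, that $\|F'(x)-A_\mu\|<\rho$ on $\mathbb R^3$, and that at some iteration $m$*

$$\begin{gathered}\|g_m-\bar g\|<\rho,\qquad \min_\pm\|q_m\pm e_3\|<\rho,\qquad 0<\chi_m<\rho,\\ \tfrac12r\chi_m<h_m<2r\chi_m,\qquad 0<|z_m|<M\chi_m,\qquad \Lambda f_m<r\chi_m.\end{gathered}\tag{3.1}$$

*Then, for any subsequent trial steps, the run is infinite, and $D_{k+1}\neq0$ and $f_m/2\le f_k\le2f_m$ for all $k\ge m$. The iterates converge to a point $\bar x$, and*

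$$\|d_k\|\asymp k,\qquad \|s_k\|\asymp k^{-2},\qquad \|x_k-\bar x\|\asymp k^{-1}. \tag{3.2}$$

*If moreover $\bar\nu>0$ and $z_m<0$, then*

$$D_{k+1}\ge c\,f_k\|s_k\|\qquad(k\ge m), \tag{3.3}$$

*where $c>0$ depends only on $a_1,a_2,M,\bar g,T$ and $r$.*

*Proof.* Until the last part of the proof, $C$ and the constants in $O(\cdot)$ depend only on $a_1,a_2,M,\bar g,T$. We take $\rho\le\mu^2$.

*One iteration.* We drop the index $k$ and write $+$ for $k+1$. For a small constant $\varsigma>0$, assume that

$$\|g-\bar g\|\le\varsigma,\qquad \min_\pm\|q\pm e_3\|\le\mu^2,\qquad |z|\le\mu^2,\qquad \Lambda f\le1. \tag{3.4}$$

Every matrix $B$ within $\rho$ of $A_\mu$ then satisfies

$$\|Bq\|\le2\mu,\qquad \|B^Tq\|\le2\mu,\qquad u^TBu\ge\tfrac12\mu\|u\|^2\ \text{ for all }u.$$

Let $B$ be the mean of $F'$ on the segment $[x,w]$. From $0\le-F(w)^Td=f^2-\alpha d^TBd$ we get $\alpha\le2z^2/\mu$. Therefore

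$$v:=F(w)/f=g+(\alpha/z)Bq-\alpha Bg=g+O(|z|).$$

In particular $F(w)\neq0$, and (2.4) gives

$$0<\lambda\le4z^2/\mu\le4\mu|z|. \tag{3.5}$$

We have $s=-\lambda fv$ and $y=-\lambda f\tilde y$, where $\tilde y=Jv+O(\lambda)$. Since $\|J^Tq\|\le2\mu$,

$$\tilde y=Jg+O(|z|),\qquad q^T\tilde y=h+O(\mu|z|).$$

Now $F_+=f(g-\lambda\tilde y)$, so $q^Tg_+=O(\lambda(|h|+|z|))$. By (2.6), $P_+d=(f/z)\varkappa q_+$, where $\varkappa\in[\frac12,2]$ and $q_+$ is the unit vector along $P_+(q-z\lambda\tilde y)$. Thus

$$f_+/f=1+O(\lambda),\qquad g_+=g+O(\lambda),\qquad q_+=q+O\big(\lambda(|h|+|z|)\big). \tag{3.6}$$

The Cayley–Hamilton theorem and $q^Tg=0$ give $q^TJ^3g=O(|h|+|\chi|)$. Using $J_+=J+O(\lambda\Lambda f)$ and $g_+=(f/f_+)(g-\lambda\tilde y)$, we obtain

$$h_+=h-\lambda\chi+O\big(\lambda(|h|+|z|+\Lambda f)\big), \tag{3.7}$$

$$\chi_+=\chi+O\big(\lambda(|\chi|+|h|+|z|+\Lambda f)\big). \tag{3.8}$$

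Finally, $N_+=\lambda ff_+\nu$, where $\nu=g_+^T(t_+v-\tilde y)$. The vectors $g_+$ and $v$ are close to $\bar g$, and $\tilde y$ is close to $A_0\bar g$. So $\nu/\bar\nu\in[\frac12,2]$ when $\varsigma$ and $\mu$ are small. We also have

$$|q_+^T\tilde y-h|\le C\mu|z|.$$

If $h>0$ and $C\mu|z|\le h/2$, it follows that $q_+^T\tilde y\in[h/2,3h/2]$. In that case $D_+\ne0$, and (2.7) gives

$$z_+=-\frac{q_+^T\tilde y}{\nu},\qquad \frac h4\le-\bar\nu z_+\le3h,\qquad D_+=\lambda f^2\varkappa\,\nu\,\frac{z_+}{z}. \tag{3.9}$$

*Induction.* We claim that, for all $k\ge m+1$,

$$0<h_k\le3r\chi_m,\qquad \frac{h_k}{8}\le-\bar\nu z_k\le6h_k,\qquad \sum_{j=m}^{k-1}\lambda_j\le r+\frac{4(h_{m+1}-h_k)}{\chi_m}\le13r. \tag{3.10}$$

At iteration $m$, conditions (3.4) follow from (3.1). For small $\mu$ we have $C\mu|z_m|\le h_m/2$. For small $\rho$, (3.5) and (3.7) give $\lambda_m\le r$ and $|h_{m+1}-h_m|\le C\lambda_m\chi_m\le h_m/2$. With (3.9), this proves (3.10) for $k=m+1$.

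Suppose that (3.10) holds up to $k$. Summing (3.6) over the preceding iterations gives

$$g_k=g_m+O(r),\qquad f_k/f_m=1+O(r),\qquad q_k=q_m+O(\rho).$$

By (3.8), $|\chi_{j+1}-\chi_j|\le C\lambda_j\chi_m$ as long as $|\chi_j|\le2\chi_m$. Hence $|\chi_k-\chi_m|\le\chi_m/2$ for small $r$. Thus (3.4) holds at iteration $k$, and $h_k+|z_k|+\Lambda f_k=O(r\chi_m)$. For small $r$, (3.7) now gives

$$\tfrac14\lambda_k\chi_m\le h_k-h_{k+1}\le2\lambda_k\chi_m. \tag{3.11}$$

Since $\lambda_k\le Ch_k^2/\mu$, the right side is at most $h_k/2$ for small $\rho$. Also $C\mu|z_k|\le h_k/2$ for small $\mu$. So (3.9) and (3.11) give (3.10) for $k+1$.

It follows that $f_k\in[f_m/2,2f_m]$ and $\sum\|s_k\|<\infty$. If $\bar\nu>0$ and $z_m<0$, then every $z_k$ is negative. The ratio $z_{k+1}/z_k$ is at least $1/24$ for $k>m$, and at least $r/(8M\bar\nu)$ for $k=m$. The last formula in (3.9) then gives (3.3).

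*Rates.* Constants may now depend on the run. If $\alpha\le cz_k^2$ with $c$ small, the left side of (2.3) is at least $f_k^2/2$ and the right side is at most $f_k^2/2$. Hence $\alpha_k\ge c'z_k^2$. By (2.4), (3.5) and (3.10),

$$\|s_k\|\asymp\lambda_k\asymp z_k^2\asymp h_k^2.$$

Then (3.11) gives $1/h_{k+1}-1/h_k\asymp1$, so $h_k\asymp1/k$. This proves the first two relations in (3.2). The third follows because every $-s_k$ with $k\ge m$ makes an angle of at most $\pi/3$ with $\bar g$. □

We must now reach (3.1) from the prescribed start $d_0=-F_0$. A *unit run* is a run for a linear map $F(x)=Ax$ in which the line search is replaced by $\alpha_j=1$. We call it *regular up to $m$* if:

- for $j<m$, we have $-F(w_j)^Td_j>0$ and both invariants of $(s_j,y_j)$ are positive;
- $D_j\ne0$ for $1\le j<m$, and $F_m\neq0$.

This is an open condition, and regular runs depend analytically on $A$ and $F_0$.

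**Lemma 3.3.** *Let $T\not\equiv a$ be an analytic rule. There are $m\in\{1,2\}$, distinct $a_1,a_2>0$ and a vector $\hat F_0\in\mathbb R^2$ with positive entries, such that the unit run for $A=\operatorname{diag}(a_1,a_2+\eta)$ with initial residual $\hat F_0$ has the following properties.*

1. *It is regular up to $m$ for $\eta$ near $0$.*
2. *The function $\det(F_m,d_{m-1})$ has an isolated zero at $\eta=0$ and changes sign there.*
3. *At $\eta=0$ we have $N_m\ne0$, the vector $F_m$ is not an eigenvector of $A$, and $T\ne a$ at the invariants of $(F_m,AF_m)$.*

*Proof.* *Case 1: $T\not\equiv(a^2+b^2)/a$.* Take $m=1$, $a_1\in(0,\frac12)$, $a_2=1-a_1$ and $\hat F_0=(\cos\phi,\sin\phi)$ with $\phi\in(0,\pi/2)$. Then $F(w_0)=(I-A)F_0$, and

$$\det(F_1,d_0)=\lambda_0\cos\phi\,\sin\phi\,(a_2+\eta-a_1)\,\eta.$$

This gives property 2. At $\eta=0$ we have $A-A^2=a_1a_2I$. Hence $y_0=-\kappa F_0$, where $\kappa=\lambda_0a_1a_2$ equals the Rayleigh quotient of $A$ at $F(w_0)$ and so lies in $(0,1)$. Thus the run is regular, and

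$$F_1=(1-\kappa)F_0,\qquad N_1=\frac{1-\kappa}{\kappa}\big(t_1s_0^Ty_0-\|y_0\|^2\big). \tag{3.12}$$

Property 3 therefore asks that $T\ne(a^2+b^2)/a$ at the invariants of $(s_0,As_0)$, and that $T\neq a$ at those of $(F_0,AF_0)$.

The invariants of any pair $(u,Au)$ satisfy $b^2=(a-a_1)(a_2-a)$. So, as $(a_1,\phi)$ varies, the invariants of each of our two pairs fill the half-disc $\{b>0,\ a^2+b^2<a\}$. Each requirement is thus the nonvanishing of an analytic function of $(a_1,\phi)$ that is not identically zero. Both can be met at once.

*Case 2: $T\equiv(a^2+b^2)/a$.* Take $m=2$, $A=\operatorname{diag}(\frac12,\zeta)$ with $\zeta$ near $2$, and $\hat F_0=(1,\phi)$ with $\phi>0$ small. In the plane, when $F_1$ is not parallel to $F_0$, conditions (1.2) and (1.3) determine $d_1$ uniquely:

$$d_1=-F_1+\frac{(F_1^Ty_0)s_0-(F_1^Ts_0)y_0}{s_0^Ty_0}. \tag{3.13}$$

Direct computation gives $\lambda_0,\lambda_1=2+O(\phi^2)$ and the following vectors, with errors $O(\phi^2)$ in the first entries and $O(\phi^3)$ in the second:

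$$\begin{aligned}F(w_0)&=\big(\tfrac12,\ (1-\zeta)\phi\big),&F_1&=\big(\tfrac12,\ (1-2\zeta+2\zeta^2)\phi\big),\\ d_1&=-\big(\tfrac12,\ \zeta\phi\big),&F(w_1)&=\big(\tfrac14,\ (1-\zeta)^2\phi\big),\\ y_1&=-\big(\tfrac14,\ 2\zeta(1-\zeta)^2\phi\big),&F_2&=\big(\tfrac14,\ (1-4\zeta+6\zeta^2-2\zeta^3)\phi\big).\end{aligned}$$

Consequently

$$\det(F_2,d_1)=-\tfrac14(\zeta-2)(2\zeta-1)^2\phi+O(\phi^3).$$

For small $\phi$, this analytic function of $\zeta$ changes sign at an isolated zero $a_2$ close to $2$. There the slopes of $F_0$, $F_1$, $F(w_0)$, $F(w_1)$, $F_2$ and $y_1$, divided by $\phi$, are close to $1$, $10$, $-2$, $4$, $4$ and $16$. So the run is regular and $F_2$ is not an eigenvector. The vector $y_1-t_2s_1$ is nonzero and orthogonal to $y_1$, while $F_2$ is not parallel to $y_1$. Hence $N_2\ne0$. Finally, $T-a=b^2/a>0$. □

We first treat the exceptional rule.

**Theorem 3.4.** *Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and have a zero. Suppose that $F'$ is locally Lipschitz and that*

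$$u^TF'(x)^2u\ne0\qquad\text{for all }x\text{ and all }u\neq0. \tag{3.14}$$

*Then the randomized Algorithm 2.1 with the rule $t^B$ succeeds with probability one from every starting point.*

Condition (3.14) holds when $F'(x)$ is symmetric positive definite, and also when it is skew-symmetric and nonsingular.

*Proof.* By Lemma 3.1, all iterates lie in a fixed closed ball. Fix $\theta>0$. Constants below depend on $\theta$, this ball, $F$ and the parameters of the algorithm. Choose $\Delta>0$ so that $\|F(w)\|\ge\theta/2$ whenever $x$ is in the ball, $\|F(x)\|\ge\theta$ and $\|w-x\|\le\Delta$.

Consider an iteration with $f\ge\theta$ and $\|d\|>R$, where $R$ is large. In (2.5) we may take $z>0$, and $z$ is small. Write a step length as $\alpha=\sigma z^2$. For bounded $\sigma$,

$$F(x+\alpha d)=f\big(g+\sigma zJq+O(z^2)\big), \tag{3.15}$$

and (2.3) becomes

$$1-\sigma/\bar\sigma+O(z)\ge0,\qquad \bar\sigma=(q^TJq+\delta f)^{-1}.$$

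The number $\bar\sigma$ lies between two positive constants. An acceptable step with $\alpha\|d\|\le\Delta$ satisfies $\delta\alpha(\theta/2)\|d\|^2\le f^2$, so it has $\sigma\le2/(\delta\theta)$. For large $R$ we conclude that:

- every step with $\sigma\le\gamma^{1/5}\bar\sigma$ is acceptable;
- no step with $\sigma\ge\gamma^{-1/5}\bar\sigma$ and $\alpha\|d\|\le\Delta$ is acceptable.

Put $I_1=\bar\sigma[\gamma^{4/5},\gamma^{3/5}]$ and $I_2=\bar\sigma[\gamma^{2/5},\gamma^{1/5}]$. By (3.14) and compactness, $|q^TJ^2q|$ is bounded away from zero. The gap between $I_1$ and $I_2$ is also bounded away from zero. So on at least one of these intervals, say $I$,

$$|h+\sigma z\,q^TJ^2q|\ge cz\qquad(\sigma\in I). \tag{3.16}$$

The choice of $I$ depends only on the past. Given the past, the grid $\{\tau_k\gamma^j/z^2:j\ge0\}$ meets $I$ with probability $1/5$. When it does, either that grid point is selected or $\alpha_k\|d_k\|>\Delta$.

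Suppose that it is selected. Then $\lambda=O(z^2)$ by (2.4), and (3.15) gives

$$y=Js+O(\|s\|^2)=-\lambda f\big(Jg+\sigma zJ^2q+O(z^2)\big).$$

By (2.6), $q_+=q+O(z^2)$. So (3.16) gives $|q_+^Ty|\ge c'\lambda z$.

The vector $y-t^Bs$ is orthogonal to $s$, hence to $F(w)$, and has norm at most $\|y\|$. Also $\|x_+-w\|\le\|x-w\|=O(z)$. Therefore

$$|N_+|=\big|(F_+-F(w))^T(y-t^Bs)\big|\le C\lambda z.$$

By (2.7), $\|d_+\|$ is bounded by a constant that does not depend on $R$. We take $R$ larger than this constant.

Let $E_k$ be the event that iteration $k$ is completed and

$$f_k\ge\theta,\qquad \|d_k\|>R,\qquad \alpha_k\|d_k\|\le\Delta,\qquad \|d_{k+1}\|>R.$$

It is determined by $\tau_0,\dots,\tau_k$. We have shown that its conditional probability given $\tau_0,\dots,\tau_{k-1}$ is at most $4/5$. So the probability that $E_k$ occurs for all large $k$ is zero. By Lemma 3.1, an unsuccessful run has this property for some rational $\theta>0$. □

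All the other rules fail.

**Theorem 3.5.** *Let $T\not\equiv a$ be an analytic rule, and fix $\tau,\gamma,\delta$. There are a diagonal positive definite matrix $A^*\in\mathbb R^{3\times3}$, a unit vector $g^*$ with positive entries and a number $\rho^*>0$ with the following property.*

*Let $F:\mathbb R^3\to\mathbb R^3$ have a Lipschitz Jacobian with $\|F'(x)-A^*\|<\rho^*$ for all $x$. Then $F$ is strongly monotone, and there is $f^*>0$ such that, whenever*

$$0<\|F_0\|<f^*,\qquad \|g_0-g^*\|<\rho^*,\qquad |\tau_j-\tau|<\rho^*\quad(j=0,1),$$

*Algorithm 2.1 never stops, has $D_k\neq0$ for all $k\geq1$, and converges to a point $\bar x$ with $F(\bar x)\ne0$. The rates (3.2) hold.*

Since $F$ is a homeomorphism, these starting points form a nonempty open set whose closure contains the solution. Even local convergence therefore fails.

*Proof.* Replacing $F$ by $\tau F$ and $T(a,b)$ by $\tau T(a/\tau,b/\tau)$ reduces the claim to $\tau=1$. Take the data of Lemma 3.3, and consider the unit run with

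$$A=\operatorname{diag}(a_1,a_2+\eta,\mu),\qquad F_0=(\hat F_0,\varepsilon),\qquad \varepsilon\ge0.$$

At $(\eta,\varepsilon)=(0,0)$ this is the planar run, so it is regular up to $m$ for small $(\eta,\varepsilon)$. Let $\bar g$ be the value of $g_m$ at $(0,0)$. By property 3, $\bar\nu\ne0$. We shall choose $M$, $r$, $\mu$, $\rho$ and $\varepsilon$ in this order. Below, $o(1)$ refers to $\varepsilon\to0$.

*The third component.* Put $\tilde d=P_md_{m-1}$. The recursion expresses $F_j$ and $\tilde d$ as polynomials in $A$ applied to $F_0$, with coefficients continuous in $(\eta,\varepsilon)$. Denote these polynomials at $(0,0)$ by $\pi_j$ and $\psi$. They do not depend on $\mu$, and $\pi_j(0)=1$.

The polynomials for $F_1$ and $F_2$ have degrees $2$ and at least $3$. Those for $d_0$ and $d_1$ have degrees $0$ and at most $2$. At $(0,0)$, the nonzero vectors $d_{m-1}$ and $F_m$ are parallel, so $P_m$ subtracts a nonzero multiple of $F_m$ from $d_{m-1}$. Hence $\psi\not\equiv0$, and $\psi(\mu)\ne0$ for all small $\mu>0$.

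*Choice of $\eta$.* Let $G(\eta,\varepsilon)=\tilde d^{\,T}(A-rA^2)F_m$. For $\varepsilon=0$, the Cayley–Hamilton theorem in the plane gives

$$G(\eta,0)=\big(1-r(a_1+a_2+\eta)\big)\frac{\det(F_m,d_{m-1})\,\det(F_m,AF_m)}{\|F_m\|^2}.$$

For small $r$, this changes sign at the isolated zero $\eta=0$. So for small $\varepsilon>0$ there is $\eta=\eta(\varepsilon)=o(1)$ with $G=0$. We use this value of $\eta$.

The third entry of $\tilde d$ is $(\psi(\mu)+o(1))\varepsilon\ne0$. Put $q=q_m=\pm\tilde d/\|\tilde d\|$ and $g=g_m$. The vector $q$ is orthogonal to $g$ and to $(A-rA^2)g$. The limits of these two vectors span $e_3^\perp$, so $q$ approaches $\pm e_3$. Moreover $h_m=r\chi_m$. Evaluating $q^T(A-a_1I)(A-(a_2+\eta)I)g$ in two ways gives

$$\chi_m\big(1-r(a_1+a_2+\eta)\big)=(q^Te_3)(g^Te_3)(a_1-\mu)(a_2+\eta-\mu). \tag{3.17}$$

Here $g^Te_3=(\pi_m(\mu)+o(1))\varepsilon/f_m\neq0$. We choose the sign of $q$ so that $\chi_m>0$. Then $\chi_m=o(1)$.

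*The size of $z_m$.* The planar part of $F_m$ is not an eigenvector. So there are scalars $c_0,c_1$ such that $F_{m-1}-(c_0I+c_1A)F_m$ is a multiple of $e_3$. They have limits $\bar c_0,\bar c_1$ independent of $r$ and $\mu$. Since $y_{m-1}\ne0$ in the planar run, $(\bar c_0,\bar c_1)\ne(1,0)$. Using $q^Ty_{m-1}=-q^TF_{m-1}$ and (3.17), we find

$$-\frac{q^Ty_{m-1}}{f_m\chi_m}=\bar c_1r+\frac{\big(1-r(a_1+a_2)\big)\big(\pi_{m-1}(\mu)/\pi_m(\mu)-\bar c_0-\bar c_1\mu\big)}{(a_1-\mu)(a_2-\mu)}+o(1).$$

As $\mu\to0$, the main term on the right tends to

$$H(r)=\bar c_1r+\big(1-r(a_1+a_2)\big)\frac{1-\bar c_0}{a_1a_2}.$$

This affine function is not identically zero, so $H(r)\ne0$ for all small $r>0$. For such $r$, and then for small $\mu$ and $\varepsilon$, we get $q^Ty_{m-1}\neq0$ and hence $D_m\neq0$. By (2.7),

$$\frac{z_m}{\chi_m}=\frac{f_m\,q^Ty_{m-1}}{N_m\chi_m}\quad\text{is as close as we wish to}\quad-\frac{f_m^2H(r)}{N_m}, \tag{3.18}$$

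where the last expression is evaluated on the planar run. Thus $0<|z_m|<M\chi_m$ with $M=f_m^2(|H(0)|+1)/|N_m|$, also evaluated on the planar run. This $M$ does not depend on $r$ or $\mu$.

Fix $r$, $\mu$ and $\rho$ so that Lemma 3.2 applies with this $M$. Then fix $\varepsilon$ so small that $|\eta|<\rho$ and the first five conditions in (3.1) hold. Let $A^*=A$ and $g^*=F_0/\|F_0\|$.

*Perturbation.* Let $F$, $x_0$, $\tau_0$ and $\tau_1$ be as in the statement. Every difference $F(x')-F(x)$ equals $B(x'-x)$ for a matrix $B$ within $\rho^*$ of $A^*$. So, if $\alpha_j=\tau_j$ for $j<m$, the residuals, steps and directions up to iteration $m$, divided by $f_0$, are uniformly close to those of the normalized unit run when $\rho^*$ is small.

For these trial steps, the left side of (2.3) is at least $cf_0^2$ and the right side is $O(f_0^3)$. They are therefore accepted when $f_0$ is small. The first five conditions in (3.1) are strict inequalities between scale-invariant quantities, so they persist, with $\chi_m$ bounded below. The sixth holds when $f_0$ is small. Lemma 3.2 completes the proof. □

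**Corollary 3.6.** *Fix $\tau,\gamma,\delta$. For an analytic rule $T$, the following are equivalent.*

1. *$T$ is the rule $t^B=s^Ty/\|s\|^2$.*
2. *The randomized Algorithm 2.1 succeeds almost surely from every starting point, in every dimension, for every $F$ satisfying the assumptions of Theorem 3.4.*
3. *It does so for every $3\times3$ symmetric positive definite linear system.*

*Proof.* Theorem 3.4 shows that 1 implies 2, and 2 clearly implies 3. If 1 fails, apply Theorem 3.5 to $F(x)=A^*x$. The conditions on $\tau_0$ and $\tau_1$ hold with positive probability, so 3 fails. □

## 4. Test problems and the role of the safeguard

This section uses the fixed trial step $\tau_k=\tau$. All its statements are proved in exact arithmetic, and we report no floating-point experiments.

**Problem 4.1.** Let

$$F(x)=\tau^{-1}\operatorname{diag}(0.1,\ 0.9+\eta,\ \mu)\,x,$$

with $F_0$ a small positive multiple of $(1,3,\varepsilon)$ and with $\mu,\varepsilon,\eta$ chosen as in the proof of Theorem 3.5.

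These data serve for either of the rules $t^1$ and $t^2$, with $m=1$. To see this, scale to $\tau=1$. In the planar run, $-s_0$ is a positive multiple of $(3,1)$ and $-y_0$ is a positive multiple of $(1,3)$. The cosine of the angle between them is $0.6$. Hence $t_1s_0^Ty_0/\|y_0\|^2$ equals $0.6$ for the rule $t^1$ and $0.96$ for the rule $t^2$. By (3.12), $N_1<0$. Both rules have $T>a$ when $b>0$, so $\bar\nu>0$.

Moreover $\bar c_1=0$ and $\bar c_0=1/(1-\kappa)>1$. So $H(r)<0$, and (3.18) gives $z_1<0$. Thus (3.3) holds for $k\ge1$. It also holds for $k=0$, because $D_1=\|P_1F_0\|^2\ge cf_0^2$ and $\|s_0\|=O(f_0)$. In summary, throughout the open set of starting points given by Theorem 3.5,

$$D_{k+1}\ge c\,f_k\|s_k\|,\qquad f_k\le Cf_0,\qquad \|s_k\|\le Cf_0\qquad(k\ge0), \tag{4.1}$$

with constants independent of $f_0$.

This example determines how strong a safeguard must be. For a function $\omega:(0,\infty)\to(0,\infty)$, replace the parameter in Step 2 by

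$$\beta_k=\frac{N_k}{\max\{D_k,\ \omega(\|s_{k-1}\|)\,\|F_{k-1}\|^2\}}. \tag{4.2}$$

The algorithm of [16] is the case $\omega\equiv\xi_0$.

**Theorem 4.2.** *Use (4.2) with the rule $t^1$ or $t^2$.*

1. *If $\omega(\ell)/\ell\to\infty$ as $\ell\to0$, the method succeeds from every starting point for every Lipschitz monotone $F$ that has a zero.*
2. *If $\omega(\ell)=O(\ell)$ as $\ell\to0$, then on Problem 4.1 the method converges to a non-solution from an open set of starting points.*

*In particular, $\omega(\ell)=\xi_0\ell^p$ guarantees success on all solvable Lipschitz monotone equations if and only if $p<1$.*

*Proof.* For part 1 we follow the argument of [16]. If $L$ is a Lipschitz constant of $F$, then $|N_k|\le3Lf_k\|s_{k-1}\|$. Suppose that a run does not succeed. By Lemma 3.1, $f_k$ lies between two positive constants and $\|s_k\|\to0$. Hence $\beta_k\to0$. The inequality $\|d_k\|\le f_k+|\beta_k|\|d_{k-1}\|$ then shows that the directions are bounded, contradicting Lemma 3.1.

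For part 2, take $f_0$ small in (4.1). Along the unsafeguarded run,

$$\omega(\|s_k\|)f_k^2\le C'f_0\,f_k\|s_k\|<D_{k+1}\qquad(k\ge0).$$

The safeguard is never active, so the safeguarded run is the one described in Theorem 3.5. □

**Remark.** Fix one of the starting points above. By (3.2) and (4.1), $D_{k+1}/f_k^2\ge c/(k+1)^2$. So the algorithm of [16] coincides with the failing run for $\Omega(\xi_0^{-1/2})$ iterations as $\xi_0\to0$, and its residual stays above a fixed positive level during that time. No iteration bound for that algorithm can be uniform in $\xi_0$.

The failing set in three dimensions may be small. In large dimensions it can carry almost all the mass of a random start.

**Problem 4.3.** Let $T\not\equiv a$ be an analytic rule, and let $A^*=\operatorname{diag}(a_1^*,a_2^*,a_3^*)$ be as in Theorem 3.5. Choose a point $\hat x$ with positive entries in the open set of failing starting points for $F(x)=A^*x$. For large $n$, let

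$$F(x)=\operatorname{diag}(a_1^*I_{n_1},\,a_2^*I_{n_2},\,a_3^*I_{n_3})\,x,\qquad n_1+n_2+n_3=n,\qquad n_i=\frac{\hat x_i^2}{\|\hat x\|^2}\,n+O(1).$$

Draw $x_0$ from the Gaussian distribution $N(0,\|\hat x\|^2I/n)$.

**Corollary 4.4.** *On Problem 4.3, whose condition number does not depend on $n$, Algorithm 2.1 converges to a non-solution with probability at least $1-Ce^{-cn}$, where $c,C>0$ do not depend on $n$.*

*Proof.* Split $x_0$ into its three blocks $x_0^{(1)},x_0^{(2)},x_0^{(3)}$. The run stays in the span of these blocks. It is isometric to the three-dimensional run for $A^*$ started at $(\|x_0^{(1)}\|,\|x_0^{(2)}\|,\|x_0^{(3)}\|)$. By the Chernoff bound for chi-square variables, this point lies in any fixed neighbourhood of $\hat x$ with probability at least $1-Ce^{-cn}$. □

## 5. Conclusion

With the parameters $t^1$ and $t^2$, the safeguard of [16] is needed for convergence even when no denominator vanishes. Without it, every analytic Dai–Liao rule except $s^Ty/\|s\|^2$ converges to non-solutions on an open set of starting points of a positive definite linear system. The exceptional rule needs no safeguard under the assumptions of Theorem 3.4, provided that the trial step is randomized. This gives a uniqueness result for the Dai–Liao parameter that is based on convergence of the method.

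The classification concerns the direction (2.1). Other directions can behave differently. For example, (3.13) is a form of the three-term direction of Zhang, Zhou and Li [18]. It satisfies (1.2) and (1.3) with $t=\|y\|^2/s^Ty$, and its norm is $O(\|F_k\|)$ on strongly monotone Lipschitz problems. We have not determined whether Theorem 3.4 remains true with a fixed trial step or without condition (3.14).
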